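# External Angles Are Exact Penalty Multipliers: The Price of Softening Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to differentiate through a linear or quadratic program is to replace its hard constraints by soft constraints $\beta\max(c^Tx-d,0)$. However, the multipliers that make this replacement exact blow up when the feasible region has acute angles. This paper asks how small the total multiplier can be when any valid soft constraints may be used. We prove that every full-dimensional polyhedron has an exact penalty with one soft constraint per face, whose multiplier is twice the external angle of that face. These multipliers never exceed $1$, and their total is worst-case optimal for every dimension and number of constraints. For $m$ constraints in dimension at least $m$, the optimum is exactly $F_{m+3}-2$, where $F_k$ is the $k$-th Fibonacci number. We also show that nesting soft constraints to any depth cannot avoid exponential size. Both lower bounds hold for portfolio constraints with positive coefficients.

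## 1 Introduction

Penalties are a standard way to bring constrained decisions, such as portfolio selection and resource provisioning, into gradient-based learning. For prediction+optimization, Yan et al. [1] turn every hard constraint into a soft one, smooth the $\max$ operator, and obtain the Jacobian of the solution in closed form. The first step needs multipliers large enough that no violation is profitable.

The obstacle is what they call *acute angles*. At a planar corner of angle $p\le\pi/2$, each side needs multiplier $1/\sin p$. Their bounds therefore assume non-negative data. Once $x\ge0$ or equalities are present, the bounds generally depend on an angle or eigenvalue of the instance. Data of arbitrary sign is left open.

However, the soft constraints need not be the given hard constraints. Add to the corner one redundant constraint, perpendicular to its bisector. Multipliers $1$, $1$ and $1-p/\pi$ then suffice for every $p$. This suggests a question: **what is the least total multiplier that softens $m$ arbitrary linear constraints, and which multipliers attain it?**

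Our contributions are as follows. First, we prove that twice the external angles are exact multipliers in every dimension, with no assumption on signs or conditioning (Theorem 2). Second, we show that this rule is exactly optimal in the worst case and compute the optimum. The same number is the exact threshold on how many soft constraints are needed for data-independent multipliers (Theorem 5). Finally, we prove a $2^{\Omega(m)}$ size bound for arbitrarily nested soft constraints (Theorem 7), and transfer the lower bounds to the non-negative problems of [1] (Corollary 8).

## 2 Preliminaries

### 2.1 Exact Soft Constraints

Let $P=\{x\in\mathbb R^n:Ax\le b\}$ be nonempty, where $A$ has $m$ nonzero rows. An equality counts as two rows. Norms are Euclidean, $\mathbb B$ is the unit ball, and $[z]_+=\max(z,0)$. Write $h(\theta)=\sup_{x\in P}\theta^Tx$.

A **softening** of $P$ is a function
$$H(x)=\sum_{j=1}^N\beta_j[c_j^Tx-d_j]_+,\qquad \|c_j\|=1,\quad\beta_j>0,$$
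such that $H=0$ on $P$ and $H(x)\ge\operatorname{dist}(x,P)$ everywhere. Its **size** is $N$ and its **total multiplier** is $\sum_j\beta_j$.

These are the two requirements of [1, Section 3.1]. Indeed,
$$\operatorname{dist}(x,P)=\max_{\|\theta\|\le1}\big(\theta^Tx-h(\theta)\big),$$
so the second says that $E\cdot H$ covers the utility gain of every linear objective of norm at most $E$. It then covers every $E$-Lipschitz objective too.

The total multiplier also governs the smoothing step. The surrogate of [1] with parameter $K$ exceeds $[z]_+$ by at most $1/(16K)$, so smoothing changes $H$ by at most $\sum_j\beta_j/(16K)$.

### 2.2 External Angles and Bevels

Suppose $P$ is full-dimensional. The rows active on a nonempty proper face generate its normal cone, which is pointed. Let $\mathcal N(P)$ be the set of these cones. It is closed under taking nonzero faces, and the relative interiors $\operatorname{ri}G$ of its members are disjoint.

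The **external angle** $\omega(G)$ is the standard Gaussian measure of $G$ within its own span. Thus $\omega(G)\le1/2$, with equality for rays.

A **bevel** of $G$ is a unit vector $v_G\in G$ with $v_G^Ty\ge0$ for all $y\in G$. One always exists: normalize the shortest vector in the convex hull of the generators of $G$.

Finally, let $F_1=F_2=1$ and $\Phi_m=F_{m+3}-2$. The values are $1,3,6,11,19,32,\dots$, and grow by the golden ratio.

## 3 Methodology

Our main idea is to decompose a random objective into bevels and use the expected coefficients as multipliers. Section 3.1 constructs the penalty, Section 3.2 proves its optimality, and Section 3.3 treats nested penalties. Full proofs are in Appendix A.

### 3.1 Softening by External Angles

Let $\pi_D$ denote the nearest-point projection onto $D$. The following lemma is the key step.

**Lemma 1** (Bounding the bevel coefficients). *Let $D\subset\mathbb R^n$ be a pointed polyhedral cone, with a bevel $v_G$ for each nonzero face $G$. There are functions $t_G\ge0$ with $\pi_D(g)=\sum_Gt_G(g)v_G$ such that, for standard Gaussian $g$,*
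$$\mathbb E\,t_G(g)\le\sqrt{2/\pi}\;\omega(G).$$

The bound for $G$ does not depend on the larger cone $D$. Hence one multiplier serves every corner at which $v_G$ is active.

**Theorem 2.** *For every full-dimensional polyhedron $P$, every choice of bevels, and every $x$,*
$$\operatorname{dist}(x,P)\le\sum_{G\in\mathcal N(P)}2\omega(G)\,\big[v_G^Tx-h(v_G)\big]_+. \tag{1}$$
*The right-hand side is therefore a softening of $P$ with all multipliers at most $1$.*

### 3.2 The Optimal Total Multiplier

Let $L_k$ be the span of the first $k$ coordinate vectors. Call $G\in\mathcal N(P)$ **marked** if some $L_k$ contains a nonzero vector of $G$ but no nonzero vector of its relative boundary. Let $M(P)$ count the marked cones. Let $M(n,m)$ be the maximum of $M(P)$ over full-dimensional $P\subset\mathbb R^n$ given by $m$ inequalities.

The normal fan of the projection of $P$ onto $L_k$ is the section of its normal fan by $L_k$. So $M(P)$ counts the distinct facet inequalities of these projections. In other words, it is the total irredundant output of Fourier–Motzkin elimination.

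**Lemma 3** (Bounding the angle sum). *For full-dimensional $P$,*
$$\sum_{G\in\mathcal N(P)}2\omega(G)\le\min\{M(n,m),\Phi_m\}.$$

For the converse, we squeeze the coordinates at different rates until every marked face is sharp enough to need its own soft constraint. Fix an index $k$ for each marked cone. By compactness, there is $\delta>0$ such that $\operatorname{dist}(y,L_k)\ge\delta\|y\|$ on the relative boundary of each marked cone.

**Lemma 4** (Flattening). *Let $M=M(P)$, $t\ge1$, $T=\operatorname{diag}(t,t^2,\dots,t^n)$ and $P_t=T^{-1}P$. Every softening of $P_t$ has total multiplier*
$$W\ge\frac{M}{1+M/(\delta t)}.$$
*If its size is less than $M$, then $W\ge\delta t$.*

The two bounds meet exactly.

**Theorem 5.** *Consider all nonempty polyhedra in $\mathbb R^n$ given by $m$ inequalities.*

1. *Each has a softening of total multiplier at most $M(n,m)$. No smaller real number has this property.*
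2. *Each has a softening of size at most $M(n,m)$ whose multipliers are bounded in terms of $n$ and $m$ alone. No smaller size has this property.*
3. *We have $M(n,m)\le\Phi_m$, with equality when $n\ge m$. For fixed $n\ge2$, $M(n,m)=\Theta(m^{\lfloor n/2\rfloor})$.*
4. *There is an explicit simplicial cone in $\mathbb R^m$, with integer coefficients of $O(m^2\log(m+1))$ bits, whose every softening has total multiplier greater than $\Phi_m-1$.*

For example, any five inequalities can be softened with total multiplier $19$, or by $19$ soft constraints with uniformly bounded multipliers. With $18$ soft constraints, no uniform bound exists.

### 3.3 Nested Soft Constraints

One might hope to save terms by feeding soft constraints into one another. A **nested penalty of size $s$** consists of gates $f_i=\max(p_i,q_i)$ for $1\le i\le s$, and an output $H$. Each of $p_i$, $q_i$ and $H$ is an affine function of $x$ plus a non-negative combination of earlier gates. This model includes input-convex ReLU networks [2] of any depth. It also includes softenings, which satisfy $H\le W\operatorname{dist}(\cdot,P)$ when their total multiplier is $W$.

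Without constant terms, a nested penalty is the support function of the output $Y$ of a **polytope circuit**. Its gates are $Z_i=\operatorname{conv}(X_i\cup X_i')$. The two *sides* $X_i,X_i'$ and the output $Y$ are *sum nodes*, of the form $a+\sum_l\alpha_lZ_l$ with $\alpha_l\ge0$ and earlier gates $Z_l$.

**Lemma 6.** *Suppose a pointed polyhedral cone $C$ has $\nu\ge2$ extreme rays, any two of which generate a face. A polytope circuit whose output satisfies $C\cap\mathbb B\subseteq Y\subseteq C$ has at least $\nu/2$ gates.*

We use error-correcting codes to find such a cone, with exponentially large $\nu$, as a section of the orthant. Flattening then gives the following.

**Theorem 7.** *There is $c_0>0$ such that, for all large $m$ and every $\kappa\ge1$, some simplicial cone $P\subset\mathbb R^m$ has no nested penalty of size below $2^{c_0m}$ satisfying*
$$\operatorname{dist}(\cdot,P)\le H\le\kappa\operatorname{dist}(\cdot,P).$$

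Here $\kappa$ may depend arbitrarily on $m$.

## 4 Applications

### 4.1 Low-Dimensional Programs

For a polygon with $m$ sides, (1) puts multiplier $1$ on each side and $1-p/\pi$ on the bevel at each corner of angle $p$. The total is always $m+2$.

For a three-dimensional polytope, facets receive $1$, an edge of dihedral angle $p$ receives $1-p/\pi$, and the vertex multipliers sum to $2$. In every fixed dimension, (1) has polynomial size. Its terms are ordinary linear soft constraints, so it can be substituted directly into the framework of [1], now with data of any sign.

### 4.2 Portfolio Optimization

Non-negativity does not remove the lower bounds once there is a budget constraint.

**Corollary 8.** *For $n=m+1$, there is $A\in[1,3]^{m\times n}$ such that every softening of*
$$Q=\{x:Ax\le2\cdot\mathbf 1,\ \mathbf 1^Tx=1,\ x\ge0\}$$
*has total multiplier greater than $\Phi_m-1$. Theorem 7 also holds for regions of this form.*

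Each hyperplane of $A$ makes an angle $p$ with each axis satisfying $\sin p\ge1/(3\sqrt n)$. So the multiplier $O(n^{2.5}E/\sin p)$, proposed in [1] on empirical grounds, is not a worst-case bound. It remains insufficient after adding any polynomial number of redundant constraints.

## 5 Related Work

**Exact penalties and error bounds.** Hoffman [3] proved that a finite multiplier always exists. For a given description of $P$, sharp constants are characterized in [4, 5], and recent work bounds them for structured problems [6]. Penalty-based differentiation has also been developed further [7]. Adding redundant inequalities face by face to improve dual solutions is familiar from total dual integrality [8]. The word "bevel" is borrowed from collision detection.

**Angles and random projections.** The probabilistic reading of angle sums in Lemma 3 is classical [9, 10, 11]. Gaussian projections onto cones are a standard tool for conic intrinsic volumes [12]. We also use the upper bound theorem [13] and the large shadows of Amenta and Ziegler [14].

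**Lower bounds for convex networks.** Hertrich and Loho [15] bound network size through extension complexity. That method cannot give Theorem 7: the $\ell_1$-distance to $P$ approximates $\operatorname{dist}(\cdot,P)$ within $\sqrt m$, and its epigraph has an extended formulation of size $O(m)$. Polytope circuits and their indecomposable faces give depth bounds in [16, 17]. Lemma 6 is in the spirit of Schnorr's bound for monotone circuits [18] and Bondarenko's use of cliques in polytope graphs. Its application uses the local relaxation from LP decoding [19] with Gallager's codes [20].

In comparison with the Hoffman-constant results above, we optimize over all descriptions of $P$ and obtain bounds independent of the data. We are not aware of earlier versions of Theorems 2, 5 or 7.

## 6 Conclusion

We have shown that twice the external angles are exact penalty multipliers, and that no other rule has a smaller worst-case total. In unrestricted dimension that total is $F_{m+3}-2$, and nested penalties also need exponential size.

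Two questions remain. The first is whether one softening can attain the optimal size and the optimal total together, since parts 1 and 2 of Theorem 5 use different penalties. The second is whether the golden ratio is also the correct base for nested penalties.

## Appendix A: Mathematical Proofs

### A.1 Lemma 1

For $y\in\operatorname{ri}G$, let $\tau_G(y)=\max\{t:y-tv_G\in G\}$. This is positive, and it is finite because $G$ is pointed.

The *walk of $g$* starts at $\pi_D(g)$. From a point $y\in\operatorname{ri}G$ it moves to $y-\tau_G(y)v_G$, which lies in a proper face of $G$. It stops at $0$. Set $t_G(g)=\tau_G(y)$ if the walk visits $y\in\operatorname{ri}G$, and $t_G(g)=0$ otherwise. This gives the required decomposition.

Fix $G$, let $V=\operatorname{span}G$, and let $\mu$ be the standard Gaussian measure on $V$.

**Step 1: offsets.** Suppose the walk passes through $y_1,\dots,y_r$ and then reaches $y_{r+1}=y\in\operatorname{ri}G$, where $r\ge0$. Let $y_i\in\operatorname{ri}G_i$, and let $t_i>0$ be the step lengths. Call
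$$z=g-y=q+\sum_{i=1}^rt_iv_{G_i},\qquad q=g-\pi_D(g),$$
an *offset* of $G$. The vector $q$ lies in the polar cone $D^\circ$ and is orthogonal to $y_1$. It is therefore orthogonal to the smallest face containing $y_1$. Offsets have two properties.

(a) *$z^Ty'\ge0$ for every $y'\in G$.* Indeed, $q\perp G$, and each $v_{G_i}$ is a bevel of a cone containing $G$.

(b) *For every $y'\in\operatorname{ri}G$, the walk of $y'+z$ visits $y'$.* Put $y_i'=y'+\sum_{l\ge i}t_lv_{G_l}$. A face of $D$ contains a sum of vectors of $D$ exactly when it contains each of them. So $y_i'$ and $y_i$ lie in the same faces. In particular $q\perp y_1'$, which gives $\pi_D(y'+z)=y_1'$. The step from $y_i$ is stopped by a facet of $G_i$ that contains $y_{i+1}$ but not $v_{G_i}$. That facet also contains $y_{i+1}'$, so the step from $y_i'$ ends at $y_{i+1}'$.

**Step 2: domination.** Suppose two offsets satisfy $z-z'\in V$. Write $z-z'=y'-y$ with $y,y'\in\operatorname{ri}G$. By (b), the walk of $y+z=y'+z'$ visits both $y$ and $y'$. It visits $\operatorname{ri}G$ at most once, so $z=z'$.

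Now condition on the component of $g$ in $V^\perp$. At most one offset $z$ has this component. If there is none, the walk misses $\operatorname{ri}G$. Otherwise, it visits a Borel set $Y\subseteq\operatorname{ri}G$ exactly when $\pi_Vg\in Y+\pi_Vz$. By (a), $\|y+\pi_Vz\|\ge\|y\|$ on $G$, so this event has conditional probability at most $\mu(Y)$. Consequently,
$$\mathbb E\,t_G(g)\le\int_{\operatorname{ri}G}\tau_G\,d\mu.$$

**Step 3: the integral.** Write $y=u+sv_G$ with $u\in V$ orthogonal to $v_G$. For fixed $u$, the set of $s$ with $y\in G$ is empty or a half-line $[a,\infty)$. Here $a\ge0$, because $s=v_G^Ty\ge0$ on $G$.

On this half-line, $\tau_G=s-a$ has conditional density proportional to $e^{-a\tau}e^{-\tau^2/2}$. This is the half-normal density times a non-increasing function, so its mean is at most $\sqrt{2/\pi}$. The integral is thus at most $\sqrt{2/\pi}\,\mu(G)$. ∎

### A.2 Theorem 2

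Let $x\notin P$, let $x_0=\pi_P(x)$, and let $D$ be the normal cone at $x_0$. Then $u=x-x_0\in D$. Since $g-\pi_D(g)\in D^\circ$, Lemma 1 gives
$$[g^Tu]_+\le[\pi_D(g)^Tu]_+\le\sum_Gt_G(g)\,[v_G^Tu]_+,$$
where $G$ ranges over the nonzero faces of $D$. Taking expectations,
$$\frac{\|u\|}{\sqrt{2\pi}}\le\sqrt{\frac2\pi}\,\sum_G\omega(G)\,[v_G^Tu]_+.$$
For these faces $h(v_G)=v_G^Tx_0$, so $v_G^Tu=v_G^Tx-h(v_G)$. Multiplying by $\sqrt{2\pi}$ and adding the remaining non-negative terms proves (1). ∎

### A.3 Lemma 3

Let $R$ be a uniformly random orthogonal matrix. Fix $k$ and put $L=R^TL_{n-k+1}$. For a $k$-dimensional $G\in\mathcal N(P)$, the intersection $L\cap\operatorname{span}G$ is almost surely a line. By rotation invariance, it is uniformly distributed in $\operatorname{span}G$.

Say that $G$ is *hit* if this line meets $\operatorname{ri}G$. Since $G$ is pointed, this has probability $2\omega(G)$. In that case, every nonzero vector of $G\cap L$ lies in $\operatorname{ri}G$, so $RG$ is marked for $RP$. Summing over all $k$ gives
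$$\sum_G2\omega(G)\le\mathbb E\,M(RP)\le M(n,m).$$

For the second bound, fix $k$ and suppose some $k$-dimensional cone $G$ is hit. Consider
$$\Lambda=\{\lambda\in\mathbb R^m_+:\mathbf 1^T\lambda=1,\ A^T\lambda\in L\}.$$
Since $\operatorname{span}G+L=\mathbb R^n$ and $L$ meets $\operatorname{ri}G$, we have $G+L=\mathbb R^n$. Hence $A^T\lambda\in L$ imposes $k-1$ independent equations, and it has a solution with $\lambda\ge\mathbf 1$. So $\Lambda$ has dimension $m-k$ and at most $m$ facets.

For each hit cone $G$, the points of $\Lambda$ supported on the corresponding active rows form a nonempty face. On this face, $A^T\lambda$ is a nonzero vector of $G\cap L$, so it lies in $\operatorname{ri}G$. Different hit cones therefore give disjoint faces. Their number is at most the number of vertices of $\Lambda$.

By the upper bound theorem [13], a $d$-polytope with at most $m$ facets has at most
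$$\binom{m-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{m-1-\lfloor d/2\rfloor}{\lceil d/2\rceil-1}$$
vertices. This also holds for $d=0,1$. Sum over $0\le d\le m-1$ using $\sum_j\binom{r-j}{j}=F_{r+1}$. Let $e=1$ if $m$ is even and $e=0$ otherwise. Even $d$ contribute $F_{m+1}+F_{m-1}-2e$, and odd $d$ contribute $2F_m-2(1-e)$. The total is $\Phi_m$, and taking expectations finishes the proof. ∎

### A.4 Lemma 4

The normal cones of $P_t$ are the cones $TG$. Let $W_G$ be the sum of the multipliers $\beta_j$ with $c_j\in\operatorname{ri}(TG)$.

Suppose $G$ is marked with index $k$. Choose a unit vector $\theta\in TG\cap L_k$ and a point $x_0\in P_t$ whose normal cone is $TG$. For $\varepsilon>0$, we have $\operatorname{dist}(x_0+\varepsilon\theta,P_t)=\varepsilon$. Evaluating $H$ there for small $\varepsilon$ gives
$$1\le\sum_{j:\,c_j^Tx_0=d_j}\beta_j[c_j^T\theta]_+.$$
Each inequality in this sum is valid for $P_t$ and tight at $x_0$, so $c_j\in TG$.

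If $c_j=Ty$ with $y$ on the relative boundary of $G$, then
$$1=\|Ty\|\ge t^{k+1}\delta\|y\|,\qquad c_j^T\theta\le\|T\theta\|\,\|y\|\le t^k\|y\|\le\frac1{\delta t}.$$
Therefore $W_G\ge1-W/(\delta t)$. Summing over the $M$ marked cones gives the first claim. If the size is less than $M$, then $W_G=0$ for some marked $G$, which gives the second. ∎

### A.5 Theorem 5

**Reduction to full dimension.** The polyhedra $P^\varepsilon=\{x:Ax\le b+\varepsilon\mathbf 1\}$ are full-dimensional. Suppose they have softenings of uniformly bounded size and total multiplier. Each $d_j$ is bounded below, since its inequality holds at a fixed point of $P$.

Along a subsequence $\varepsilon\to0$, the size is constant, all $\beta_j$ and $c_j$ converge, and each $d_j$ converges or tends to $+\infty$. Discard the terms that vanish in the limit. The limit is zero on $P$ and dominates $\lim\operatorname{dist}(x,P^\varepsilon)=\operatorname{dist}(x,P)$. So it suffices to prove the upper bounds for full-dimensional $P$.

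**Part 1.** Theorem 2 and Lemma 3 give the upper bound. Lemma 4 with $t\to\infty$ gives the lower bound.

**Part 2.** The lower bound is the second claim of Lemma 4. For the upper bound, put
$$M=M(n,m),\qquad\eta=\frac1{M+1},\qquad\rho=\frac{\eta}{2\sqrt n}.$$
Keep the cones with $2\omega(G)>1-\eta$. All rays are kept, and by Lemma 3 at most $M$ cones are kept.

We claim that for every $k$-dimensional $D\in\mathcal N(P)$ and every unit $u\in D$, some kept face $G$ of $D$ has $v_G^Tu\ge\rho^{k-1}$. This is clear for $k=1$. For $k\ge2$, we show that either $G=D$ works, or some unit vector $y$ on the relative boundary of $D$ has $y^Tu\ge\rho$.

- Suppose $D$ is kept. Write $u=\tau v_D+y'$ with $\tau\ge0$ and $y'$ on the boundary. Since $v_D^Ty'\ge0$, both $\tau$ and $\|y'\|$ are at most $1$. From $1=\tau v_D^Tu+y'^Tu$, either $v_D^Tu\ge1/2$ or $y=y'/\|y'\|$ has $y^Tu\ge1/2$.
- Suppose $D$ is not kept. If there were no such $y$, the connected cap $\{y\in\operatorname{span}D:\|y\|=1,\ y^Tu\ge\rho\}$ would lie in $D$. A uniform unit vector in $\mathbb R^k$ satisfies $\Pr(|y_1|<\rho)\le\rho\sqrt k$. Hence $2\omega(D)\ge1-\rho\sqrt k>1-\eta$, a contradiction.

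Given such a $y$, project $u$ onto a proper face containing $y$. The projection $u'$ has norm at least $\rho$, and $u-u'$ is orthogonal to the smallest face containing $u'$. The induction hypothesis for that face proves the claim.

Applying the claim to the direction of $x-\pi_P(x)$ shows that the kept bevels, each with multiplier $\rho^{1-n}$, form a softening.

**Part 3.** Theorem 2 and Lemma 3 also give total multiplier at most $\Phi_m$. So $M(n,m)\le\Phi_m$ by Part 1.

For equality it suffices to treat $n=m$, since zero coordinates can be appended to the rows. Let
$$a_i=(-1)^i(i^{m-1},\dots,i,1),\qquad P^*=\{x:a_i^Tx\le0,\ 1\le i\le m\}.$$
The rows are independent, so every nonempty $I\subseteq\{1,\dots,m\}$ generates a normal cone.

Put $s=|I|$ and $k=m-s+1$. The vector $\sum_{i\in I}\lambda_ia_i$ lies in $L_k$ exactly when
$$\sum_{i\in I}(-1)^i\lambda_i\,i^r=0\qquad(0\le r\le s-2).$$
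The solutions form the line $(-1)^i\lambda_i\propto\prod_{j\in I\setminus\{i\}}(i-j)^{-1}$. These products are nonzero and alternate in sign along $I$. So the cone is marked whenever consecutive elements of $I$ have opposite parity.

The number $w_i$ of such sets with largest element $i$ satisfies $w_i=1+w_{i-1}+w_{i-3}+\cdots$. Hence $w_i=F_{i+1}$, and $\sum_{i=1}^mw_i=\Phi_m$.

For fixed $n\ge2$, the upper bound theorem gives $O(m^{\lfloor n/2\rfloor})$ faces in all. By [14], there are $n$-polytopes with at most $m$ facets whose projection onto a plane has $\Omega(m^{\lfloor n/2\rfloor})$ edges. Rotate that plane to $L_2$. Each edge then gives a different marked cone.

**Part 4.** Let $y=\sum_{i\in I'}\lambda_ia_i$ with $I'\subsetneq I$. The Lagrange polynomials on $I'$ have degree at most $s-2$, and their coefficients have $\ell_1$-norm at most $(m+1)^{m-2}$. Applying them to the last $s-1$ coordinates of $y$ gives
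$$|\lambda_i|\le(m+1)^{m-2}\operatorname{dist}(y,L_k).$$
Since $\|a_i\|\le m^m$, we may take $\delta=(m+1)^{-2m}$.

Set $t=4^m(m+1)^{2m}$. By Lemma 4, every softening of $P_t^*$ has total at least $\Phi_m-\Phi_m^2/4^m$. This exceeds $\Phi_m-1$ because $\Phi_m<2^m$. The coefficients $(-1)^it^ji^{m-j}$ have the stated length. ∎

### A.6 Lemma 6

Let $r_1,\dots,r_\nu$ generate the rays. The far endpoint $y_i$ of $Y\cap\mathbb R_+r_i$ is a nonzero vertex of $Y$. Choose a linear functional that is maximized over $Y$ at $y_i$ and has a unique maximizer $x_i(X)$ on every node $X$ of the circuit.

Define which nodes the index $i$ *uses*:

- It uses the output.
- If it uses a sum node, it uses every gate that has a positive coefficient there.
- If it uses a gate $Z$, it uses one fixed side of $Z$ containing $x_i(Z)$.

By induction from the output, whenever $i$ uses $X$,
$$y_i+\varepsilon\big(X-x_i(X)\big)\subseteq Y\qquad\text{for all small }\varepsilon>0.$$

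Call a node *shared* if at least two indices use it. Suppose $i\ne j$ both use $X$, and put $w=x_j(X)-x_i(X)$. The points $y_i+\varepsilon w$ and $y_j-\varepsilon w$ lie in $C$, and their sum lies in the face generated by $r_i,r_j$. So both lie in that face, and $w\in\operatorname{span}(r_i,r_j)$.

Thus the lines $x_i(X)+\mathbb Rr_i$, over the users of $X$, meet pairwise. Any three extreme rays of a pointed cone are linearly independent, so no three of these lines are coplanar. They therefore pass through a unique common point $o(X)$.

Fix $i$. Call $X$ *live* if it is shared, is used by $i$, and has $x_i(X)\ne o(X)$. The output is live, because $o(Y)=0$. We descend as follows.

- At a live sum node $X=a+\sum_l\alpha_lZ_l$, with zero terms omitted, every $Z_l$ is shared. The point $a+\sum_l\alpha_lo(Z_l)$ lies on the line of every user of $X$, so it equals $o(X)$. Since $x_i(X)=a+\sum_l\alpha_lx_i(Z_l)$, some $Z_l$ is live.
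- At a live gate $Z$, let $X$ be the side used by $i$. Every user of $X$ uses $Z$ and has the same maximizer on both. So if $X$ is shared, then $o(X)=o(Z)$ and $X$ is live.

The descent must end, and it can end only at a side used by $i$ alone. A circuit with $s$ gates has $2s$ sides, so $\nu\le2s$. ∎

### A.7 Theorem 7

**Step 1: a code with connected supports.** By Gallager [20], there is $\sigma>0$ with the following property. For all large $\ell$ divisible by $6$, some binary linear code of length $\ell$ is defined by $\ell/2$ parity checks on six positions each, and has minimum distance at least $\sigma\ell$. This code has at least $2^{\ell/2}$ words.

Choose $\lceil2/\sigma^2\rceil\ell$ pairs of positions so that any two disjoint sets of at least $\sigma\ell$ positions are joined by a chosen pair. Independent uniform pairs fail with probability at most $3^\ell e^{-2\ell}<1$, so such a choice exists. Call the checks and the chosen pairs *blocks*, and link two positions if they share a block.

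The support of every nonzero codeword is connected. Indeed, each check meets at most one of its components. So each component supports a codeword and has at least $\sigma\ell$ positions. Two components would then be joined by a chosen pair.

**Step 2: a section of the orthant.** Introduce a coordinate $\lambda_{J,w}$ for each block $J$ and each $w\in\{0,1\}^J$. Let $V$ be the subspace defined by two conditions:

- The sum $\sum_w\lambda_{J,w}$ is the same for all blocks.
- For each position $e$, the sum $\sum_{w:w_e=1}\lambda_{J,w}$ is the same for all blocks containing $e$.

There are $O(\ell)$ coordinates. For any large $m$, choose $\ell=\Theta(m)$ and add coordinates forced to zero, so that there are exactly $m$. Put $C=V\cap\mathbb R_+^m$.

A codeword $u$ gives a vector $r_u\in C$, with entries $1$ at $(J,u|_J)$ and $0$ elsewhere. By the first condition, the face of $C$ with this support is the ray of $r_u$.

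For $u\ne u'$, consider the face supported on the union of the supports of $r_u$ and $r_{u'}$. On each block where $u$ and $u'$ differ, a point of this face has two weights $(\alpha_J,\alpha_J')$. Blocks sharing a differing position have equal weights. By Step 1, all these pairs equal a single pair $(\alpha,\alpha')$, and the remaining blocks carry $\alpha+\alpha'$. So the point is $\alpha r_u+\alpha'r_{u'}$. Hence Lemma 6 applies to $C$ with $\nu\ge2^{\ell/2}$.

**Step 3: flattening.** Let $T_t=\pi_V+t\pi_{V^\perp}$ and $P^{(t)}=\{x:T_tx\le0\}$. This cone is simplicial, and its polar $D_t=T_t\mathbb R_+^m$ contains $C$.

Suppose that, for every integer $t\ge1$, it has a nested penalty of size less than $\nu/2$ satisfying the stated bounds. Taking directional derivatives at $0$ removes all constant terms and preserves the size and the bounds. The distance to $P^{(t)}$ is the support function of $D_t\cap\mathbb B$. We therefore obtain polytope circuits with outputs
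$$D_t\cap\mathbb B\subseteq Y_t\subseteq D_t\cap\kappa\mathbb B.$$

Apply $\pi_V$ to every node. The new output contains $C\cap\mathbb B$. If $z=T_t\lambda\in Y_t$ with $\lambda\ge0$, then
$$\pi_Vz=\lambda-t^{-1}\pi_{V^\perp}z\ge-(\kappa/t)\mathbf 1.$$

Absorb single-point gates into the constants. Translate and rescale every other gate so that it contains $0$ and has diameter $1$, compensating in later nodes. In each sum node $a+\sum_l\alpha_lZ_l$, the point $a$ now belongs to the node, and each $\alpha_l$ is at most the diameter of the node. All parameters are thus bounded independently of $t$.

Along a subsequence $t\to\infty$, the number of gates is constant and the parameters converge. Minkowski sums and convex hulls are continuous in the Hausdorff metric. So the limit is a circuit with fewer than $\nu/2$ gates and output $C\cap\mathbb B\subseteq Y\subseteq C$. This contradicts Lemma 6. Since $\nu\ge2^{\Omega(m)}$, the theorem follows. ∎

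### A.8 Corollary 8

Let $P=\{y\in\mathbb R^m:a_i^Ty\le0\}$ be the cone of Theorem 5, part 4, or of Theorem 7, with its rows normalized. Let $U$ be a linear isometry from $\mathbb R^m$ onto $\mathbf 1^\perp\subset\mathbb R^n$, and put $\bar x=\mathbf 1/n$.

Give $A$ the rows $2\cdot\mathbf 1+Ua_i$, whose entries lie in $[1,3]$. At $x=\bar x+Uy$, the $i$-th row takes the value $2+a_i^Ty$. So $Q$ coincides with $\bar x+UP$ near $\bar x$. For each $y$ and all small $\varepsilon>0$, it follows that
$$\operatorname{dist}(\bar x+\varepsilon Uy,Q)=\varepsilon\operatorname{dist}(y,P).$$

Given a penalty $H$ for $Q$, the function $y\mapsto\lim_{\varepsilon\downarrow0}H(\bar x+\varepsilon Uy)/\varepsilon$ is therefore a penalty of the same kind for $P$. Its size and its factor $\kappa$ are no larger. For a softening, the total multiplier is also no larger, because $\|U^Tc_j\|\le1$. The lower bounds for $P$ thus apply to $Q$. ∎
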